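# Distributed Learning with Random Features and Byzantine Machines: Minimax Rates and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of distributed kernel regression when $b$ of the $m$ machines are Byzantine, the input distribution is unknown, and the server holds no data. We assume bounded random features and outputs, $n$ evenly split i.i.d. samples, and a known $b$ that is at most a small constant fraction of $m$. For targets in the unit ball of the kernel space, the worst-case rate is $n^{-1/2}+b/n$, with no logarithmic factor. A faulty machine therefore costs as much as a single faulty sample, however many samples it holds. For every $m$ from a large constant up to $n$, we attain this rate in polynomial time, with polylogarithmically many rounds and messages of $\mathcal O(\sqrt n\log n)$ numbers. If $m=\mathcal O(\sqrt n)$, one such message per machine is enough. Under source and capacity conditions with exponents $r\in[1/2,1]$ and $\gamma\in[0,1]$, we show that the rate is, up to logarithms,
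$$n^{-\frac{2r}{2r+\gamma}}+\frac{b^2}{mn}+\Big(\frac bn\Big)^{\frac{4r}{2r+1}},$$
and we attain it in polynomial time with matrix-valued messages.

## 1 Introduction

Divide-and-conquer and random features are two standard ways to scale up kernel ridge regression (KRR). Liu, Liu & Wang (2021) studied their combination, DKRR-RF, and asked how many machines it can use at the optimal rate $n^{-1/2}$. Their bounds allow $\sqrt n$ machines in expectation and $n^{1/4}$ in probability. Rounds of Newton-type communication move the second number towards $\sqrt n$.

These guarantees need every machine to behave, because one wrong message can move an average anywhere. As the number of machines grows, some will crash, hold poisoned data, or lie. A guarantee for a single run of a large system should therefore say how many machines may fail.

Standard robust aggregation does not answer this question. It controls errors in the Euclidean norm of the coefficients. The risk is a different norm, which depends on the input distribution and is very ill conditioned. The server can learn this norm only from the machines that it distrusts.

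We make three contributions. All of them concern bounded features and outputs and evenly split i.i.d. data. The upper bounds hold with probability $1-\delta$ when $b+\log(1/\delta)$ is at most a small constant times $m$.

1. We give an aggregation rule that checks the models and the norm against each other. For targets in the kernel space and $m\lesssim\sqrt n$, it attains $n^{-1/2}$ with one vector per machine, while a constant fraction of the machines is Byzantine.
2. With polylogarithmically many rounds, we remove the upper limit on $m$ and attain $n^{-1/2}+(b+\log(1/\delta))/n$. A matching lower bound at constant confidence shows that order $\sqrt n$ faulty machines, and no more, can be tolerated at the optimal rate.
3. We find the minimax rate under general source and capacity conditions, up to logarithms, and attain it in polynomial time. This protocol sends matrices. Our vector protocols match the lower bound when $r=1/2$ or $b\asymp m$, but not in every other case.

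**Related Work**

*Distributed learning and random features.* Optimal rates for divide-and-conquer KRR are due to Zhang et al. (2015), with later improvements including Lin & Cevher (2020). Rudi & Rosasco (2017) proved optimal rates for random features. Lin et al. (2020) and Liu et al. (2021) added communication to allow more machines. Meng et al. (2026) use robust losses against outliers and heavy-tailed noise, which is a different matter from machines that leave the protocol.

*Robust learning.* Yin et al. (2018) and Zhu et al. (2023) analyze Byzantine-robust gradient methods in finite dimension. The term $b^2/(mn)$ appears in the lower bound of Yin et al., and has an analogue for untrusted batches (Qiao & Valiant, 2018). Das et al. (2023) study linear regression from such batches. The difficulty of efficient robust regression with unknown covariance is studied by Diakonikolas et al. (2019) and Adil et al. (2026). Li & Neykov (2026) obtain nonparametric minimax rates under corruption of individual samples, using comparisons over packings. We know of no earlier minimax rate for kernel regression with corrupted machines.

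## 2 Background

The sample $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from an unknown distribution $\rho$. It is divided into $\mathcal D_1,\dots,\mathcal D_m$, each of size $s=n/m$. We estimate $f_\rho(\mathbf x)=\mathbb E[y|\mathbf x]$ in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_{\mathcal X}}$.

**KRR with Random Features.** The kernel is $K(\mathbf x,\mathbf x')=\mathbb E_\omega[\psi(\mathbf x,\omega)\psi(\mathbf x',\omega)]$, with reproducing kernel Hilbert space $\mathcal H_K$. After rescaling, $|\psi|\le1$ and $|y|\le1$. The machines share $M$ independent draws of $\omega$ and use
$$\phi(\mathbf x)=M^{-1/2}\big(\psi(\mathbf x,\omega_1),\dots,\psi(\mathbf x,\omega_M)\big)^{\rm T}.$$
The ridge estimator on a data set $\mathcal S$ is
$$\mathbf w_{\mathcal S}=\arg\min_{\mathbf w}\ \frac1{|\mathcal S|}\sum_{(\mathbf x,y)\in\mathcal S}\big(\langle\mathbf w,\phi(\mathbf x)\rangle-y\big)^2+\lambda\|\mathbf w\|^2 .$$
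DKRR-RF averages the vectors $\mathbf w_{\mathcal D_j}$. By the *basic setting* we mean that $f_\rho\in\mathcal H_K$ with $\|f_\rho\|_K\le1$. Nothing is assumed about the input distribution.

**Byzantine Machines.** An adversary sees all data and features, and then takes control of at most $b$ machines. In each round these machines send arbitrary messages, chosen after seeing the honest messages of that round. The adversary cannot predict coins tossed in later rounds. The server knows $b$ and holds no data. It replaces missing or malformed messages by zero.

We count real numbers and arithmetic operations, and treat singular value decompositions and semidefinite programs as polynomial-time primitives. Throughout, $\delta\in(0,1/2]$ and $\ell=\log(nM/\delta)$. The letters $c$ and $C$ denote sufficiently small and sufficiently large constants. If a formula below gives $\lambda>1$, the protocol outputs zero, which satisfies the stated bound.

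## 3 DKRR-RF with Cross-Review (DKRR-RF-CR)

**Motivation.** Let $H=\mathbb E[\phi\phi^{\rm T}]+\lambda I$. The server wants to remove models that are outliers in the unknown norm $\|\mathbf u\|_H^2=\mathbf u^{\rm T}H\mathbf u$. A random linear combination of feature vectors, plus a little noise, gives a vector $\mathbf v$ with $\mathbb E\langle\mathbf v,\mathbf u\rangle^2=\|\mathbf u\|_H^2$. We call $\mathbf v$ a *review*.

Reviews can be forged, and there may be too few of them to estimate $H$. We use them only through the table of inner products between reviews and models. Most of the honest part of this table has a small operator norm. A large singular value must therefore involve a few exceptional rows or columns, and its singular vectors indicate which.

Put $k=\lceil c_1(b+\log(1/\delta))\rceil$ and $k'=c_2k$, where $c_1,c_2$ are large integer constants. Fix $k$ *model groups* of $\lfloor m/2k\rfloor$ machines and $k'$ *review groups* of $\lfloor m/2k'\rfloor$ machines, all disjoint. For $m\ge2k'$, each model group holds $n_1\ge n/4k$ samples and each review group holds $n_2\ge n/4k'$ samples.

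> **Algorithm 1 (DKRR-RF-CR)**
>
> 1. **Models.** Each machine in a model group sends $\mathbf w_{\mathcal D_j}$. The server averages within groups and obtains $\mathbf w_1,\dots,\mathbf w_k$.
> 2. **Reviews.** In the next round, each machine in a review group sends $\sum_l\xi_l\phi(\mathbf x_l)$, summed over its samples, with fresh $\xi_l\sim N(0,1)$. The server divides the total of group $i$ by $\sqrt{n_2}$ and adds independent $N(0,\lambda I)$ noise. This gives $\mathbf v_i$.
> 3. **Filter.** Set all weights $p_1,\dots,p_{k'},q_1,\dots,q_k$ to $1$. While the total weight lost is at most $k/2$:
>    - Form $\bar{\mathbf w}=\sum_jq_j\mathbf w_j/\sum_jq_j$ and $A_{ij}=\sqrt{p_iq_j}\,\langle\mathbf v_i,\mathbf w_j-\bar{\mathbf w}\rangle$.
>    - Compute the top singular value $\sigma$ of $A$ and its unit left and right singular vectors $\alpha,\beta$. Record $(\sigma,\bar{\mathbf w})$, and stop if $\sigma=0$.
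>    - Set $p_i\leftarrow p_i-t\alpha_i^2$ and $q_j\leftarrow q_j-t\beta_j^2$, with the largest $t$ that keeps all weights nonnegative.
> 4. **Output** $\hat f=\langle\bar{\mathbf w},\phi(\cdot)\rangle$ for the record with the smallest $\sigma$.

When the local samples are very small, the local estimators are too biased to be averaged. The variant **DKRR-RF-CR-CM** changes only Step 1: the server computes the ridge estimator on the pooled data of each model group by a preconditioned iteration. The preconditioner also comes from untrusted machines, and Appendix D shows how to repair it.

**Complexity analysis.** In Algorithm 1, a machine sends at most one vector in $\mathbb R^M$ and does no more work than in DKRR-RF. Each filter step sets a weight to zero, so the server needs $\mathcal O(mM+k^2M+k^4)$ operations. The variant uses $\ell^{\mathcal O(1)}$ rounds, with $\mathcal O(M)$ numbers per machine and round in each direction.

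## 4 Theoretical Analysis

This section treats the basic setting. Faster rates are given in Appendix A.

### 4.1 Optimal learning rate with one message per machine

**Theorem 1.** *In the basic setting, let $b+\log(1/\delta)\le cm$ and $M\ge C\sqrt n\log(n/\delta)$. For a suitable $\lambda\asymp n^{-1/2}+m/n$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat f-f_\rho\|_\rho^2\lesssim n^{-1/2}+m/n .$$

Thus $\sqrt n$ machines attain the optimal rate in a single run, even when a constant fraction of them is faulty. With no faults, the bound in probability of Liu et al. (2021) approaches this number of machines only as the number of rounds tends to infinity.

### 4.2 Optimal learning rate for any number of machines

**Theorem 2.** *Under the assumptions of Theorem 1, for a suitable $\lambda\asymp n^{-1/2}+k/n$, with probability at least $1-\delta$, DKRR-RF-CR-CM satisfies*
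$$\|\hat f-f_\rho\|_\rho^2\lesssim n^{-1/2}+\frac{b+\log(1/\delta)}n .$$
*It runs in polynomial time and uses $\ell^{\mathcal O(1)}$ rounds of messages of length $\mathcal O(M)$.*

**Theorem 3.** *There is a kernel with $|\psi|\le1$ such that the following holds for all $0\le b\le m\le n$. For every protocol, with unlimited computation and communication, some distribution in the basic setting and some adversary force*
$$\|\hat f-f_\rho\|_\rho^2\gtrsim n^{-1/2}+b/n$$
*with probability at least $1/4$.*

**Remark 1.** The adversary controls a fraction $b/m$ of the data, but the price is only $b/n$. If a fixed fraction of the machines is faulty, the optimal rate is possible only for $m\lesssim\sqrt n$. In that situation the familiar limit on the number of machines binds every protocol.

### 4.3 Compared with the Related Work

**Comparisons of the guarantees.**

Table 1: Conditions for the rate $n^{-1/2}$ in the basic setting, up to constants.

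| Method | Machines | Byzantine machines | Type | Vectors per machine |
|---|---|---|---|---|
| Liu et al., Theorem 1 | $n^{1/2}$ | $0$ | Expectation | $1$ |
| Liu et al., Theorem 2 | $n^{1/4}$ | $0$ | Probability | $1$ |
| Liu et al., Theorem 3 | $n^{\frac{p+1}{2p+4}}$ | $0$ | Probability | $p$ |
| Theorem 1 | $n^{1/2}$ | $cm$ | Probability | $1$ |
| Theorem 2 | $n$ | $c\min\{m,n^{1/2}\}$ | Probability | $\ell^{\mathcal O(1)}$ |

In the robust gradient methods of Zhu et al. (2023), the faults contribute a Euclidean gradient error of order $\sqrt{b/n}$. For a $\lambda$-strongly convex objective, this certifies an excess risk of $b/(n\lambda)$. After adding the regularization bias $\lambda$, such an analysis gives at best $\sqrt{b/n}$. At $b\asymp\sqrt n$ this is $n^{-1/4}$, whereas Theorem 2 gives $n^{-1/2}$.

**Novelty and Proof Techniques.** The new elements are the minimax rates and the filter on the review table, which aggregates in an unknown norm without estimating that norm. The following ideas are borrowed.

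- Spectral filtering is due to Diakonikolas et al. (2016). Acharya et al. (2022) prune corrupted rows and columns of an adjacency matrix in a related way.
- Proposition 1 follows the elementary approach to ridge regression of Mourtada & Rosasco (2022).
- Proposition 2 is a version of results of Depersin & Lecué (2022) and Diakonikolas et al. (2020). Proposition 3 uses the small-ball method (Koltchinskii & Mendelson, 2015).
- Proposition 5 treats a special case of the matrix-dictionary recovery problem of Jambulapati et al. (2023). We use their homotopy idea and a trace potential as in Diakonikolas et al. (2022).
- Appendix E compares the spread between batches with the spread predicted within batches, as Jain & Orlitsky (2020) do for discrete distributions.

## 5 Conclusion

We have found the price of Byzantine machines in kernel regression with bounded features and outputs, up to constants in the basic setting and up to logarithms under source and capacity conditions. The results are theoretical, and we have not optimized the tolerated fraction of faults. Two questions remain open: (a) whether the full rate for $r>1/2$ is attainable in polynomial time with polylogarithmically many vectors per machine; (b) whether a constant number of rounds suffices in Theorem 2.

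## A Appendix: Fast Learning Rates

Let $L$ be the integral operator of $K$ on $L^2_{\rho_{\mathcal X}}$, and let $\mathcal N(\lambda)=\operatorname{Tr}(L(L+\lambda)^{-1})$.

**Assumption 1.** For some $\gamma\in[0,1]$ and $c_0\ge2$, we have $\mathcal N(\lambda)\le c_0\lambda^{-\gamma}$ for all $\lambda>0$.

**Assumption 2.** For some $r\in[1/2,1]$, we have $f_\rho=L^rg$ with $\|g\|_\rho\le1$.

Constants may now depend on $c_0$. Put $\lambda_0=n^{-1/(2r+\gamma)}$. In Theorems 4–6 we suppose that both assumptions hold and that
$$M\ge Cn^{\frac{1+\gamma(2r-1)}{2r+\gamma}}\log(n/\delta).\tag{1}$$
Apart from the logarithm, this is the number of features used by Liu et al. (2021). Each upper bound holds with probability at least $1-\delta$, against every adversary.

**Theorem 4.** *Let $b+\log(1/\delta)\le cm$ and $\lambda=\max\{C\lambda_0,Ck/n,2m/n\}$. Algorithm 1 satisfies*
$$\|\hat f-f_\rho\|_\rho^2\lesssim n^{-\frac{2r}{2r+\gamma}}+\frac{b+\log(1/\delta)}n+\Big(\frac mn\Big)^{2r}.$$

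**Theorem 5.** *Let $b+\log(1/\delta)\le cm$ and $\lambda=C\max\{\lambda_0,k/n\}$. DKRR-RF-CR-CM satisfies the bound of Theorem 4 without its last term. It takes polynomial time and $\ell^{\mathcal O(1)}$ rounds of messages of length $\mathcal O(M)$.*

**Theorem 6.** *Let $1\le b\le cm/\ell$ and $\lambda=C\max\{\lambda_0,(\ell^2b/n)^{2/(2r+1)}\}$. Algorithm 2 of Appendix E satisfies*
$$\|\hat f-f_\rho\|_\rho^2\lesssim n^{-\frac{2r}{2r+\gamma}}+\frac{\ell\,b^2}{mn}+\Big(\frac{\ell^2b}n\Big)^{\frac{4r}{2r+1}}+\frac\ell n .$$
*It takes polynomial time and $\mathcal O(\log n)$ rounds of messages of length $\mathcal O(M^2)$.*

**Theorem 7.** *There is a kernel with $|\psi|\le1$ such that, for all $0\le b\le m\le n$ and every protocol, some distribution satisfying Assumptions 1–2 and some adversary force*
$$\|\hat f-f_\rho\|_\rho^2\gtrsim n^{-\frac{2r}{2r+\gamma}}+\frac{b^2}{mn}+\Big(\frac bn\Big)^{\frac{4r}{2r+1}}\tag{2}$$
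*with probability at least $1/4$. This holds even if the input distribution is disclosed.*

Fix $\delta<1/4$, take $M$ polynomial in $n$, and let $b+\log(1/\delta)\le cm$. If $b>cm/\ell$, then $b/n\lesssim\ell b^2/(mn)$. Theorem 5 covers this case and the case $b=0$, and Theorem 6 covers the rest. Hence (2) is the minimax rate up to a factor $\mathcal O(\log^{8/3}n)$. No logarithm is lost if $r=1/2$ (Theorem 5) or $b\asymp m$ (Theorem 4).

Within this range and up to logarithms, the fault-free rate survives exactly when
$$b^2\lesssim n^{\frac{\gamma}{2r+\gamma}}\min\Big\{m,\ n^{\frac{2r+\gamma-1}{2r+\gamma}}\Big\}.$$
The last power of $n$ is the machine limit in Theorem 4 of Liu et al. (2021). It is also the point beyond which further splitting of the data buys no further fault tolerance.

## B Appendix: Notation and Preliminary

Given the features, define
$$C_M=\mathbb E[\phi\phi^{\rm T}],\quad H=C_M+\lambda I,\quad \mathbf w^*=H^{-1}\mathbb E[y\phi],\quad \mathcal N_M=\operatorname{Tr}(C_MH^{-1}).$$
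Put $h=f_\rho-\langle\mathbf w^*,\phi\rangle$ and $a=\|h\|_\rho$. Then
$$\mathbb E[h\phi]=\lambda\mathbf w^*,\qquad\|\langle\mathbf w,\phi\rangle-f_\rho\|_\rho\le a+\|\mathbf w-\mathbf w^*\|_H.\tag{3}$$
We write $\phi_i=\phi(\mathbf x_i)$, $h_i=h(\mathbf x_i)$ and $\epsilon_i=y_i-f_\rho(\mathbf x_i)$. A *clean* quantity is one computed from the true data with honest coins, also for corrupted machines. It suffices to prove failure probabilities $\mathcal O(\delta)$.

We use five standard facts.

**(F1)** (Minsker, 2017; Tropp, 2015.) Let $\widehat A$ be the empirical second moment of $N$ i.i.d. vectors in the unit ball of a separable Hilbert space, and let $A=\mathbb E\widehat A$. If $\mu\ge1/n$ and $N\mu\ge C\log(n/\delta)$, then with probability $1-\delta$,
$$\tfrac12(A+\mu)\preceq\widehat A+\mu\preceq\tfrac32(A+\mu).$$

**(F2)** (Tropp, 2015.) Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq RI$ and $\|\sum\mathbb EX_i\|\le\mu$. With probability $1-2de^{-t}$, we have $\|\sum(X_i-\mathbb EX_i)\|\le\sqrt{2R\mu t}+Rt$.

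**(F3)** (See Caponnetto & De Vito, 2007.) Consider $N$ i.i.d. Hilbert-space vectors with norm at most $R$ and mean squared norm at most $\sigma^2$. For $t\ge1$, their average is within $C(Rt/N+\sigma\sqrt{t/N})$ of its mean with probability $1-2e^{-t}$.

**(F4)** (Hsu et al., 2012.) Given the inputs, for any matrix $A$, the noise vector satisfies $\|A\epsilon\|^2\le2\operatorname{Tr}(AA^{\rm T})+3t\|A\|^2$ with probability $1-e^{-t}$.

**(F5)** (Symmetrization, contraction and bounded differences; Boucheron et al., 2013.) For independent vectors $\mathbf e_1,\dots,\mathbf e_N$, a subset $U$ of the unit ball, and a $\Lambda$-Lipschitz function $\chi$,
$$\mathbb E\sup_{\mathbf u\in U}\sum_i\chi(\langle\mathbf e_i,\mathbf u\rangle)\le\sup_{\mathbf u\in U}\sum_i\mathbb E\chi(\langle\mathbf e_i,\mathbf u\rangle)+2\Lambda\Big(\sum_i\mathbb E\|\mathbf e_i\|^2\Big)^{1/2}.$$
For indicators of a class of sets of VC dimension $d$, the same holds with last term $C\sqrt{dN}$. If the summands lie in $[0,1]$, a supremum of such sums exceeds its mean by $tN$ with probability at most $e^{-2t^2N}$.

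The next lemma is essentially due to Rudi & Rosasco (2017).

**Lemma 1.** *Under Assumptions 1–2 and (1), if $\lambda_0\le\lambda\le1$, then with probability $1-\mathcal O(\delta)$,*
$$a\lesssim\lambda^r,\qquad\mathcal N_M\lesssim\lambda^{-\gamma},\qquad\|\mathbf w^*\|^2\le2 .$$

*Proof.* Write $\psi_\omega=\psi(\cdot,\omega)$ and $L_M=M^{-1}\sum_i\psi_{\omega_i}\otimes\psi_{\omega_i}$. By (F1), $(L_M+\lambda)^{-1}\preceq2(L+\lambda)^{-1}$. Hence $\|\mathbf w^*\|^2\le\langle f_\rho,(L_M+\lambda)^{-1}f_\rho\rangle\le2$.

The variable $F(\omega)=\|(L+\lambda)^{-1/2}\psi_\omega\|^2$ is at most $1/\lambda$ and has mean $\mathcal N(\lambda)$. By (F2), $\mathcal N_M\le2M^{-1}\sum_iF(\omega_i)\lesssim\lambda^{-\gamma}$.

Put $u=(L+\lambda)^{-1}f_\rho$, so that $\|u\|\le\lambda^{r-1}$. Since $h=\lambda(L_M+\lambda)^{-1}f_\rho$, the resolvent identity gives
$$a\le\lambda^r+\sqrt{2\lambda}\,\|(L+\lambda)^{-1/2}(L-L_M)u\|.$$
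The vectors $(L+\lambda)^{-1/2}\psi_\omega\langle\psi_\omega,u\rangle$ have norm at most $\lambda^{r-3/2}$ and mean squared norm $\langle u,Wu\rangle$, where $W=\mathbb E[F\,\psi_\omega\otimes\psi_\omega]$. We have $W\preceq L/\lambda$ and $\|W\|\le\mathcal N(\lambda)$. Operator monotonicity gives $W\preceq\mathcal N(\lambda)^{2r-1}(L/\lambda)^{2-2r}$, so $\langle u,Wu\rangle\le\mathcal N(\lambda)^{2r-1}\lambda^{2r-2}$. Now (F3) and (1) give $a\lesssim\lambda^r$. □

In Appendices C–E we condition on features that satisfy Lemma 1.

## C Appendix: Proof of Theorem 4

### C.1 Error decomposition for DKRR-RF-CR

**Proposition 1.** *The ridge estimator on $N\ge2/\lambda$ i.i.d. samples can be written as $\mathbf w^*+\mathbf z+\Delta$, where $\mathbb E\mathbf z=0$ and*
$$\mathbb E[\mathbf z\mathbf z^{\rm T}]\preceq\frac2NH^{-1},\qquad\mathbb E\|\mathbf z\|_H^2\le\frac{3\mathcal N_M}N,\qquad\mathbb E\|\Delta\|_H^2\le18a^2 .$$

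*Proof.* Let $\widehat C=N^{-1}\sum\phi_i\phi_i^{\rm T}$, $\widehat H=\widehat C+\lambda I$ and $G=\widehat H^{-1}$. Take $\mathbf z=N^{-1}G\sum\epsilon_i\phi_i$ and $\Delta=G\mathbf g$, where $\mathbf g=N^{-1}\sum h_i\phi_i-\lambda\mathbf w^*$.

We have
$$HGH=2H-\widehat H+(H-\widehat H)G(H-\widehat H).$$
Since $G\preceq I/\lambda$ and $\mathbb E(H-\widehat H)^2\preceq C_M/N$, it follows that $\mathbb EG\preceq\frac32H^{-1}$. Given the inputs, $\mathbf z$ is centered with covariance at most $G\widehat CG/N\preceq G/N$. This proves the first bound.

For the second, $\operatorname{Tr}(HG\widehat CG)\le\operatorname{Tr}(C_MG)+\operatorname{Tr}(\widehat CG)$. The expectations of these terms are at most $\frac32\mathcal N_M$ and, by concavity, $\mathcal N_M$.

By (3), $\mathbf g$ is centered. Therefore
$$\mathbb E[\Delta^{\rm T}\widehat H\Delta]\le\mathbb E\|\mathbf g\|^2/\lambda\le a^2/2.\tag{4}$$
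Replace the first input by an independent copy, and mark the resulting quantities by primes. The normal equations give
$$N\widehat H(\Delta-\Delta')=\phi_1\big(h_1-\langle\phi_1,\Delta'\rangle\big)-\phi_1'\big(h_1'-\langle\phi_1',\Delta'\rangle\big).$$
Let $X^2=\mathbb E\langle\phi_1',\Delta\rangle^2=\mathbb E\langle\phi_1,\Delta'\rangle^2$ and $Y^2=\mathbb E\langle\phi_1',\Delta'\rangle^2$. By exchangeability and (4), $Y^2\le a^2/2$. Since $\|G\|/N\le1/2$, the last display implies $X\le Y+\frac12(2a+X+Y)$. Thus $X\le2a+3Y$ and $X^2\le17a^2$. Finally, $\mathbb E\|\Delta\|_H^2=X^2+\lambda\mathbb E\|\Delta\|^2\le18a^2$. □

**Proposition 2.** *Let $\mathbf e_1,\dots,\mathbf e_N$ be independent, with $\|\mathbb E\mathbf e_i\mathbf e_i^{\rm T}\|\le\sigma^2$ and $\mathbb E\|\mathbf e_i\|^2\le N\sigma^2$. Let $\eta\in(0,1)$. With probability $1-e^{-\eta^2N/8}$, there is a set $\mathcal I$ omitting at most $\eta N$ indices such that*
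$$\Big\|\sum_{i\in\mathcal I}\mathbf e_i\mathbf e_i^{\rm T}\Big\|\le250N\sigma^2/\eta.$$

*Proof.* Put $R=250\sigma^2/\eta^2$. By the minimax theorem,
$$\Psi:=\min_{q\in[0,1]^N}\Big\{\sum_i(1-q_i)+\frac1R\Big\|\sum_iq_i\mathbf e_i\mathbf e_i^{\rm T}\Big\|\Big\}=\max_{U\succeq0,\ \operatorname{Tr}U=1}\sum_i\min\Big\{1,\frac{\mathbf e_i^{\rm T}U\mathbf e_i}R\Big\}.$$
For $\zeta\sim N(0,U)$ we have $(\mathbf e^{\rm T}U\mathbf e)^{1/2}=\sqrt{\pi/2}\,\mathbb E|\langle\mathbf e,\zeta\rangle|$ and $\mathbb E\|\zeta\|\le1$. Using $\min\{1,t\}\le\sqrt t$ and (F5),
$$\mathbb E\Psi\le\sqrt{\frac\pi{2R}}\ \mathbb E\sup_{\|\mathbf u\|\le1}\sum_i|\langle\mathbf e_i,\mathbf u\rangle|\le3N\sigma\sqrt{\frac\pi{2R}}\le\frac{\eta N}4 .$$
By bounded differences, $\Psi\le\eta N/2$ with the stated probability. Take $\mathcal I=\{i:q_i\ge1/2\}$ for a minimizing $q$. □

**Proposition 3.** *Suppose $\lambda n_2\ge C$ and $\lambda n_2k'\ge C\mathcal N_M$. Let $V$ be a subspace of dimension at most $k'/C$, which may depend on everything that precedes the review round. With probability $1-2e^{-ck'}$, every $\mathbf u\in V$ satisfies $|\langle\mathbf v_i,\mathbf u\rangle|\ge\|\mathbf u\|_H/20$ for at least $3k'/4$ of the clean reviews.*

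*Proof.* Let $\widehat H_i$ be the regularized empirical second moment of review group $i$, and put $E_i=I-H^{-1/2}\widehat H_iH^{-1/2}$. Since $\|H^{-1/2}\phi\|^2\le1/\lambda$, for unit $\mathbf u$ we have
$$\mathbb E(\mathbf u^{\rm T}E_i\mathbf u)^2\le\frac1{\lambda n_2},\qquad\mathbb E\|E_i\|_F^2\le\frac{\mathcal N_M}{\lambda n_2}.$$
Apply (F5) with the Frobenius inner product, the set $\{\mathbf u\mathbf u^{\rm T}:\|\mathbf u\|=1\}$, and $\chi(t)=\min\{1,2|t|\}$. With probability $1-e^{-ck'}$, for every $\mathbf u$, all but $k'/16$ groups satisfy $\mathbf u^{\rm T}\widehat H_i\mathbf u\ge\|\mathbf u\|_H^2/2$.

Condition on such data and on $V$. The clean reviews are independent, with laws $N(0,\widehat H_i)$. If $\|\mathbf u\|_H=1$, the expected number of reviews in the slab $\{|\langle\cdot,\mathbf u\rangle|<1/20\}$ is at most $k'/16+k'/16$. The slabs with $\mathbf u\in V$ have VC dimension $\mathcal O(\dim V)$. By (F5), with probability $1-e^{-ck'}$, none of them contains more than $k'/4$ reviews. □

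The analysis of the filter is deterministic.

**Proposition 4.** *Let a set $\mathcal I$ of reviews and a set $\mathcal J$ of models together omit at most $k/16$ indices. Suppose that the matrix $(\langle\mathbf v_i,\mathbf w_j-\mathbf w^*\rangle)_{i\in\mathcal I,j\in\mathcal J}$ has norm at most $\Gamma$. Then the output $\bar{\mathbf w}$ and its weights satisfy*
$$\sum_{i\in\mathcal I}p_i\langle\mathbf v_i,\bar{\mathbf w}-\mathbf w^*\rangle^2\le58\,\Gamma^2/k .$$

*Proof.* At every recorded step, $Q:=\sum_{j\in\mathcal J}q_j\ge7k/16$. Consider a step with $\sigma>4\Gamma$. Since $A\sqrt q=0$, we have $\beta\perp\sqrt q$. Put
$$\theta_1=\sum_{i\notin\mathcal I}\alpha_i^2,\qquad\theta_2=\sum_{j\notin\mathcal J}\beta_j^2.$$
Let $\alpha'$ be the restriction of $\alpha$ to $\mathcal I$. Let $\beta'$ be the orthogonal projection of $\beta$ onto the vectors that are supported on $\mathcal J$ and orthogonal to $\sqrt q$. By Cauchy–Schwarz,
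$$\theta_2':=\|\beta-\beta'\|^2=\theta_2+Q^{-1}\Big(\sum_{j\notin\mathcal J}\sqrt{q_j}\beta_j\Big)^2\le2\theta_2 .$$
Because $\beta'\perp\sqrt q$, we may replace $\bar{\mathbf w}$ by $\mathbf w^*$ in $A\beta'$. Hence $\alpha'^{\rm T}A\beta'\le\Gamma$. Expanding around $(\alpha,\beta)$ gives
$$\alpha'^{\rm T}A\beta'\ge\sigma\Big(1-\theta_1-\theta_2'-\sqrt{\theta_1\theta_2'}\Big)\ge\sigma\big(1-3(\theta_1+\theta_2)\big).$$
Therefore $\theta_1+\theta_2\ge1/4$.

This step removes total weight $2t$, of which at least $t/4$ comes from omitted indices. As long as all steps have $\sigma>4\Gamma$, the total loss is thus at most $8\cdot k/16=k/2$, and the loop continues. Each step sets a positive weight to zero, so this cannot go on forever. The selected record therefore has $\sigma\le4\Gamma$.

For that record, let $\bar{\mathbf w}_{\mathcal J}=Q^{-1}\sum_{j\in\mathcal J}q_j\mathbf w_j$. Applying $A$ to $Q^{-1}(\sqrt{q_j}\,\mathbf 1_{j\in\mathcal J})_j$ shows that the vector $(\sqrt{p_i}\langle\mathbf v_i,\bar{\mathbf w}_{\mathcal J}-\bar{\mathbf w}\rangle)_{i\in\mathcal I}$ has norm at most $4\Gamma/\sqrt Q$. By hypothesis, $(\sqrt{p_i}\langle\mathbf v_i,\bar{\mathbf w}_{\mathcal J}-\mathbf w^*\rangle)_{i\in\mathcal I}$ has norm at most $\Gamma/\sqrt Q$. The triangle inequality finishes the proof. □

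### C.2 Proof of Theorem 4

Choose first $c_2$, then $c_1\ge48$, and then the constant in $\lambda$, each sufficiently large. The condition on $b+\log(1/\delta)$ ensures $m\ge2k'$. The first two hypotheses of Proposition 3 hold because $\lambda\ge Ck/n$ and $n\lambda^{1+\gamma}\ge n\lambda^{2r+\gamma}\ge C$. Put
$$\Upsilon^2=a^2+(\mathcal N_M+k)/n .$$

Let $\mathbf w_j^\circ$ be the clean model of group $j$, and let $\mathbf e_j=H^{1/2}(\mathbf w_j^\circ-\mathbf w^*)$. Since $s\ge2/\lambda$, Proposition 1 applies to each machine. Using independence for the parts $\mathbf z$ and convexity for the parts $\Delta$, we get
$$\|\mathbb E\mathbf e_j\mathbf e_j^{\rm T}\|\lesssim a^2+1/n_1\lesssim\Upsilon^2,\qquad\mathbb E\|\mathbf e_j\|^2\lesssim a^2+\mathcal N_M/n_1\lesssim k\Upsilon^2.\tag{5}$$
For use in Appendix D, we assume of the uncorrupted groups only that
$$\|\mathbf w_j-\mathbf w_j^\circ\|_H^2\le1/(nM).\tag{6}$$
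In Algorithm 1 the left side is zero.

Proposition 2 with $\eta=1/48$ gives a set $\mathcal J_0$ such that
$$\Theta=\frac2k\sum_{j\in\mathcal J_0}\mathbf e_j\mathbf e_j^{\rm T}+\frac2{nM}I$$
satisfies $\|\Theta\|\lesssim\Upsilon^2$. The first summand has rank at most $k$, so $\operatorname{Tr}\Theta\lesssim k\Upsilon^2$.

The matrix $\Theta$ depends only on the true data of the model groups. Given these data, the clean vectors $\Theta^{1/2}H^{-1/2}\mathbf v_i$ are independent with second moment $\Theta$. Proposition 2 with $\eta=1/(48c_2)$ gives a set $\mathcal I_0$ on which their outer products sum to a matrix of norm $\mathcal O(k'\Upsilon^2)$.

Remove the corrupted groups from $\mathcal I_0$ and $\mathcal J_0$, and call the results $\mathcal I$ and $\mathcal J$. At most $b+2k/48\le k/16$ indices are omitted. By (6),
$$\sum_{j\in\mathcal J}H^{1/2}(\mathbf w_j-\mathbf w^*)(\mathbf w_j-\mathbf w^*)^{\rm T}H^{1/2}\preceq k\Theta .$$
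Thus Proposition 4 applies with $\Gamma^2\lesssim kk'\Upsilon^2$.

Apply Proposition 3 to $V=\operatorname{span}(\mathbf w^*,\mathbf w_1,\dots,\mathbf w_k)$. This space is fixed before the review round, and it contains $\mathbf u=\bar{\mathbf w}-\mathbf w^*$. The reviews in $\mathcal I$ with $|\langle\mathbf v_i,\mathbf u\rangle|\ge\|\mathbf u\|_H/20$ retain weight at least $3k'/4-k/16-k/2\ge k'/8$. Hence $k'\|\mathbf u\|_H^2\lesssim\Gamma^2/k$, that is, $\|\mathbf u\|_H^2\lesssim\Upsilon^2$.

All the events used fail with total probability $\mathcal O(\delta)$. By (3) and Lemma 1,
$$\|\hat f-f_\rho\|_\rho^2\lesssim\lambda^{2r}+(\lambda^{-\gamma}+k)/n.\tag{7}$$
Substituting $\lambda$ proves the theorem. □

## D Appendix: Proof of Theorem 5

### D.1 Repairing an untrusted preconditioner

**Proposition 5.** *There is an absolute constant $C_0$ with the following property. Let $\mu\ge1/n$ and $\mu I\preceq B\preceq(1+\mu)I$. Given $\mathbf u_1,\dots,\mathbf u_N\in\mathbb R^M$ with $N\le n$, put $P_T=\mu I+\sum_{i\in T}\mathbf u_i\mathbf u_i^{\rm T}$. Suppose that, for known $b'$ and $\kappa\in[1,n]$:*

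*(i) $P_{\mathcal I}\preceq\kappa B$ for some unknown $\mathcal I$ that omits at most $b'$ indices;*

*(ii) $P_T\succeq B/\kappa$ for every $T$ that omits at most $C_0\ell^2b'$ indices.*

*Then, with $(\kappa\ell)^{\mathcal O(1)}$ products of $B$ with vectors and polynomial further work, one finds with probability $1-\delta/n$ a set $T$ such that $B/\kappa\preceq P_T\preceq32\kappa B$.*

*Proof.* First delete the indices with $\|\mathbf u_i\|^2>\kappa(1+\mu)$. They lie outside $\mathcal I$. We then maintain
$$P_T+tI\preceq16\kappa(B+tI),\tag{8}$$
starting from $t=\|P_T\|$ and halving $t$ until $t\le\mu$. There are $\mathcal O(\ell)$ halvings. After each we will delete $\mathcal O(\ell b')$ indices, so (ii) always applies. At the end, (8) gives the claim.

After a halving, write $B_t=B+tI$ and $P_0=P_T+tI$. Then $B_t/\kappa\preceq P_0\preceq32\kappa B_t$. The symmetric matrix
$$Z=\kappa^{-1}\sum_{0\le i<\lceil32\kappa^2\rceil}\big(I-\kappa^{-1}P_0^{-1}B_t\big)^iP_0^{-1}$$
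satisfies $\frac12B_t^{-1}\preceq Z\preceq B_t^{-1}$. It can be applied with $\mathcal O(\kappa^2)$ products, and we keep it fixed until the next halving.

Let $p$ be the smallest positive even integer with $p\ge\log_2M$. For the current $T$, define
$$P=P_T+tI,\quad Q=Z^{1/2}PZ^{1/2},\quad\Phi=\operatorname{Tr}Q^p,\quad\tau_i=\mathbf u_i^{\rm T}Z^{1/2}Q^{p-1}Z^{1/2}\mathbf u_i .$$
For a standard Gaussian $\zeta$, the variable $\langle\mathbf u_i,(ZP)^{p/2-1}ZP^{1/2}\zeta\rangle$ is centered Gaussian with variance $\tau_i$. So $\mathcal O(\ell)$ fresh draws estimate all $\tau_i$ within a factor $1\pm0.1$, with total failure probability at most $\delta/n$ over all steps.

Delete the $b'$ indices with the largest estimates. By (i), the scores of $T\setminus\mathcal I$ sum to at least $\Phi-\kappa\operatorname{Tr}Q^{p-1}$. The deleted scores sum to at least $0.8$ times this amount.

Let $Q'\preceq Q$ be the new matrix. Jensen's inequality in an eigenbasis of $Q'$ gives $\operatorname{Tr}Q'^p\le\operatorname{Tr}(Q^{p-1}Q')$. The right side equals $\Phi$ minus the deleted scores. Since $4\kappa x^{p-1}\le x^p+(4\kappa)^p$ for $x\ge0$,
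$$\Phi'\le0.2\,\Phi+0.8\,\kappa\operatorname{Tr}Q^{p-1}\le0.4\,\Phi+0.2\,M(4\kappa)^p .$$
Initially $\Phi\le M(32\kappa)^p$. After $3p$ steps, $\Phi\le M(4\kappa)^p$. Then $\|Q\|\le8\kappa$, which restores (8). □

### D.2 Proof of Theorem 5

Let $\mathbf w_j^\circ$ now be the ridge estimator on the pooled data of model group $j$. Since $n_1\ge2/\lambda$, Proposition 1 gives (5). If we ensure (6), then Appendix C.2 gives (7), and the theorem follows.

Let $\widehat C$ be the empirical second moment of an uncorrupted model group. One round gives the server the right side of the group's normal equations, or one product with $\widehat C$. It therefore suffices to find a preconditioner for $\widehat C+\lambda I$ with relative condition number $\ell^{\mathcal O(1)}$. Richardson iteration then reaches (6) in $\ell^{\mathcal O(1)}$ rounds. The groups run in parallel for a fixed number of rounds. Put $N=\lceil c_3n\lambda\ell^5\rceil$ with $c_3$ large.

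*Case $m<N$.* Take $\mu=C\ell N/n$, so that $s\mu\ge C\ell$. Let $\widehat C'$ be the empirical second moment of one member of the group. By (F1) and a union bound, $\widehat C'+\mu I$ and $\widehat C+\mu I$ are within a factor $3$ of each other. Since $1\le\mu/\lambda\lesssim\ell^6$, that member can apply a suitable preconditioner.

*Case $m\ge N$.* Form $N$ disjoint groups of $\lfloor m/N\rfloor$ machines, each with $n_3\ge n/2N$ samples. In a preliminary round, collect from each group the vector $\mathbf t_i=n_3^{-1/2}\sum_l\xi_l\phi_l$ with fresh standard Gaussian coefficients. Put
$$\mathbf u_i=\mathbf t_i/\sqrt N,\quad\mu=CN/n,\quad H_\mu=C_M+\mu I,\quad B=\widehat C+\mu I .$$
By (F1), $\frac12H_\mu\preceq B\preceq\frac32H_\mu$ for all model groups. We check the hypotheses of Proposition 5, recalling that $b\le n\lambda$ and $\mathcal N_M\lesssim n\lambda$.

For (i), apply Proposition 2 to the clean vectors $H_\mu^{-1/2}\mathbf t_i$, with $\sigma=1$ and $\eta=1/(8C_0\ell^2)$, and remove the corrupted indices. This gives (i) with $\kappa=\mathcal O(\ell^2)$ and $b'=b+\lfloor\eta N\rfloor$. For large $c_3$, the failure probability is at most $\delta$, and
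$$\kappa\le N\le n,\qquad b\le N/8,\qquad C_0\ell^2b'\le N/2.$$

For (ii), let $\|\mathbf u\|_{H_\mu}=1$. If $\mu\|\mathbf u\|^2\ge1/2$, then $\mathbf u^{\rm T}P_T\mathbf u\ge1/2$. Otherwise $\mathbf u^{\rm T}C_M\mathbf u\ge1/2$. By Chebyshev's inequality, the conditional variance of a clean $\langle\mathbf t_i,\mathbf u\rangle$ is then at least $1/4$, except with probability $16/(\mu n_3)$. Hence $\Pr(|\langle\mathbf t_i,\mathbf u\rangle|\le1/40)\le1/16$.

Apply (F5) to the vectors $H_\mu^{-1/2}\mathbf t_i$, with the piecewise linear $\chi$ that equals $1$ on $[-1/80,1/80]$ and $0$ outside $[-1/40,1/40]$. The complexity term is at most $160\sqrt{N\mathcal N_M}\le N/16$. So with probability $1-\delta$, every such $\mathbf u$ has $|\langle\mathbf t_i,\mathbf u\rangle|\ge1/80$ for at least $3N/4$ clean vectors. If $T$ omits at most $N/2$ indices, then at least $N/8$ of these vectors are uncorrupted and belong to $T$. Thus $P_T\succeq cH_\mu$, which gives (ii).

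Run Proposition 5 separately for each model group. Since $1\le\mu/\lambda\lesssim\ell^5$, every uncorrupted group obtains the required preconditioner. □

## E Appendix: Proof of Theorem 6

### E.1 The protocol

Let $\ell'=C\ell$.

> **Algorithm 2**
>
> 1. Machine $j$ sends $S_j=\sum_{i\in\mathcal D_j}\phi_i\phi_i^{\rm T}$. The server accepts it if $S_j\succeq0$ and $S_j+\ell'I\preceq3(S_l+\ell'I)$ for more than $m/2$ indices $l$. It then sets the rejected matrices to zero, and puts $\widehat H=n^{-1}\sum_jS_j+\lambda I$ and $\mathbf w=0$.
> 2. Repeat $\lceil\log_2n\rceil$ times:
>    - Broadcast $\mathbf w$. With $r_i=y_i-\langle\mathbf w,\phi_i\rangle$, machine $j$ sends $\mathbf g_j=\sum_{i\in\mathcal D_j}r_i\phi_i$ and $V_j=\sum_{i\in\mathcal D_j}\min\{r_i^2,4\}\phi_i\phi_i^{\rm T}$.
>    - Set both to zero unless $0\preceq V_j\preceq4S_j$ and $\|\mathbf g_j\|\le s(1+\|\mathbf w\|)$. Put $V=\sum_jV_j$.
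>    - Minimize $t\ge0$, to additive accuracy $1$, over $q\in[0,1]^m$ subject to $\sum_j(1-q_j)\le b$ and $\sum_jq_j\mathbf g_j\mathbf g_j^{\rm T}\preceq V+t\widehat H$.
>    - Set $\mathbf w\leftarrow\mathbf w+\widehat H^{-1}\big(n^{-1}\sum_jq_j\mathbf g_j-\lambda\mathbf w\big)$.
> 3. Output $\hat f=\langle\mathbf w,\phi(\cdot)\rangle$.

### E.2 Proof of Theorem 6

In this proof, a feature or gradient vector $\mathbf g$ is measured by $\|H^{-1/2}\mathbf g\|$. The norm and trace of a matrix $S$ refer to $H^{-1/2}SH^{-1/2}$. Clean quantities carry a circle. Define
$$\Lambda=\tfrac92(s+\ell'/\lambda),\qquad\nu=\mathcal N_M+\ell,\qquad\kappa=\frac{b\Lambda\ell}n,\qquad D^2=\frac{b^2\Lambda\ell}{n^2}.$$
The hypotheses make $\kappa$ as small a constant as we wish.

**Step 1: the inputs.** By (F1), all $j$ satisfy
$$\tfrac12(sC_M+\ell'I)\preceq S_j^\circ+\ell'I\preceq\tfrac32(sC_M+\ell'I),$$
and $\frac12H\preceq\widehat H^\circ\preceq\frac32H$. So every honest matrix is accepted. Every accepted matrix passed the test against some honest one. Hence
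$$\|S_j\|,\|S_j^\circ\|\le\Lambda,\qquad\|\widehat H-\widehat H^\circ\|\le\kappa,\qquad\tfrac13H\preceq\widehat H\preceq2H.\tag{9}$$
By (F2), and since $|h|\le3$ by Lemma 1, we also have
$$\operatorname{Tr}S_j^\circ\lesssim\Lambda\nu\ \text{ for all }j,\qquad\sum_j\operatorname{Tr}S_j^\circ\lesssim n\nu,\qquad\frac1n\sum_ih_i^2\lesssim a^2+\frac\ell n .$$
These events have probability $1-\mathcal O(\delta)$. Condition on such inputs.

**Step 2: the noise.** Put $\mathbf z_j=\sum_{i\in\mathcal D_j}\epsilon_i\phi_i$. With probability $1-\mathcal O(\delta)$,
$$\Big\|\sum_j\mathbf z_j\Big\|^2\lesssim n\nu,\qquad\max_{|T|\le2b}\Big\|\sum_{j\in T}\mathbf z_j\mathbf z_j^{\rm T}\Big\|\lesssim\Lambda(\nu+b\ell),\tag{10}$$
$$\Big\|\sum_j\mathbf z_j\mathbf z_j^{\rm T}-\sum_i\epsilon_i^2\phi_i\phi_i^{\rm T}\Big\|\lesssim\sqrt{n\Lambda\nu\ell}+\Lambda\nu\ell.\tag{11}$$
The first bound in (10) is (F4). For the second, (F4) gives $\|\sum_{j\in T}\beta_j\mathbf z_j\|^2\lesssim\Lambda(\nu+t)$ for each fixed unit vector $\beta$. Take $t\asymp b\ell$ and a union bound over $T$ and over a $1/2$-net for each $T$. There are at most $(5m)^{2b}$ points.

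For (11), the two sums have the same conditional mean, whose norm is at most $2n$. The terms of the second sum have norm at most $4/\lambda\lesssim\Lambda$, so (F2) applies. In the first sum, drop the terms with $\|\mathbf z_j\|^2>C\Lambda\nu$. By (F4), each is dropped with probability at most $e^{-5\ell}$. Since always $\|\mathbf z_j\|^2\le4n^3$, this changes the mean by $\mathcal O(1)$. Apply (F2) to the truncated sum.

The rest of the proof is deterministic and holds for every $\mathbf w$. It therefore does not matter that the adversary influences the iterates.

**Step 3: one aggregation.** Put $\varepsilon=\|\mathbf w-\mathbf w^*\|_H$ and $\varepsilon_0=a+\sqrt{\nu/n}+D$. Let $d_i=f_\rho(\mathbf x_i)-\langle\mathbf w,\phi_i\rangle$ and $e^2=n^{-1}\sum_id_i^2$. By Step 1, $e\lesssim\varepsilon_0+\varepsilon$.

Write $\mathbf g_j^\circ=\mathbf z_j+\mathbf t_j$ with $\mathbf t_j=\sum_{i\in\mathcal D_j}d_i\phi_i$. By Cauchy–Schwarz and (9), $\|\sum_j\mathbf t_j\mathbf t_j^{\rm T}\|\le n\Lambda e^2$. The function $\min\{x^2,4\}$ is $4$-Lipschitz and $|\epsilon_i|\le2$, so
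$$\Big\|V^\circ-\sum_i\epsilon_i^2\phi_i\phi_i^{\rm T}\Big\|\le4\sup_{\|\mathbf u\|_H=1}\sum_i|d_i|\langle\mathbf u,\phi_i\rangle^2\lesssim\frac{ne}{\sqrt\lambda}\lesssim n\sqrt\Lambda\,e .$$
Also $\|V-V^\circ\|\le4b\Lambda$, and (11) gives $\|\sum_j\mathbf z_j\mathbf z_j^{\rm T}\|\lesssim n+\Lambda\nu\ell$. Define
$$\theta=\sqrt{n\Lambda\nu\ell}+\Lambda\nu\ell+b\Lambda\ell+n\sqrt\Lambda\,e+n\Lambda e^2 .$$
Expanding $\mathbf g_j^\circ\mathbf g_j^{\circ\rm T}$ and using (10), (11) and Cauchy–Schwarz for the cross terms, we obtain
$$\Big\|\sum_j\mathbf g_j^\circ\mathbf g_j^{\circ\rm T}-V\Big\|\lesssim\theta,\qquad\Big\|\sum_j\pi_j\mathbf g_j^\circ\mathbf g_j^{\circ\rm T}\Big\|\lesssim\theta.\tag{12}$$
The second bound holds for every $\pi\in[0,1]^m$ with $\sum_j\pi_j\le2b$, because such a $\pi$ is a convex combination of indicators of sets of size at most $2b$.

Let $\mathcal B$ be the Byzantine set. Given $q$ with $\sum_j(1-q_j)\le b$, put $\pi_j=1$ on $\mathcal B$ and $\pi_j=1-q_j$ elsewhere. Then (12) gives
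$$\Big\|\sum_{j\notin\mathcal B}q_j\mathbf g_j\mathbf g_j^{\rm T}-V\Big\|\lesssim\theta.\tag{13}$$
Taking $q$ to be the indicator of the honest machines shows that the program has value $\mathcal O(\theta)$. For the computed $q$, its matrix constraint and (13) then give $\|\sum_{j\in\mathcal B}q_j\mathbf g_j\mathbf g_j^{\rm T}\|\lesssim\theta$. By Cauchy–Schwarz and (12),
$$\Big\|\sum_jq_j\mathbf g_j-\sum_j\mathbf g_j^\circ\Big\|=\Big\|\sum_{j\in\mathcal B}q_j\mathbf g_j-\sum_j\pi_j\mathbf g_j^\circ\Big\|\lesssim\sqrt{b\theta}.\tag{14}$$
Moreover,
$$\frac{b\theta}{n^2}\le D\sqrt{\frac\nu n}+\frac{\kappa\nu}n+D^2+De+\kappa e^2\lesssim\varepsilon_0^2+\varepsilon_0\varepsilon+\kappa\varepsilon^2 .$$

**Step 4: contraction.** We have
$$\frac1n\sum_j\mathbf g_j^\circ-\lambda\mathbf w=\Big[\frac1n\sum_j\mathbf z_j+\frac1n\sum_ih_i\phi_i-\lambda\mathbf w^*\Big]-\widehat H^\circ(\mathbf w-\mathbf w^*).$$
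The bracket has norm $\mathcal O(\varepsilon_0)$, by (10), (3), Step 1 and Cauchy–Schwarz. By (9) and (14), the next iterate has error at most
$$3\kappa\varepsilon+C\big(\varepsilon_0+\sqrt{\varepsilon_0\varepsilon}+\sqrt\kappa\,\varepsilon\big)\le\varepsilon/2+C'\varepsilon_0 .$$
The initial error is $\|\mathbf w^*\|_H\le2$, so the final error is $\mathcal O(\varepsilon_0)$. Finally,
$$\varepsilon_0^2\lesssim\lambda^{2r}+\frac{\lambda^{-\gamma}+\ell}n+\frac{\ell b^2}{mn}+\frac{\ell^2b^2}{n^2\lambda}.$$
The choice of $\lambda$ makes the last term at most $\lambda^{2r}$. Together with (3), this proves the theorem. □

## F Appendix: Proof of Theorem 7

Let $\mathcal X=\{0,1,2,\dots\}$ and $\psi(x,\omega)=\omega_x$ with independent random signs, so that $K(x,x')=\mathbf 1\{x=x'\}$. Labels take the values $\pm1$. If $x$ has mass $p_x$, the eigenvalues of $L$ are the $p_x$, and Assumption 2 reads $\sum_xp_x^{1-2r}f_\rho(x)^2\le1$.

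Two label laws with means $\pm\theta$ have total variation distance $\theta$. For $\theta\le1/4$, their KL divergence is at most $3\theta^2$. It suffices to force each term of (2) separately.

**The first term.** This is the classical bound, and it needs no adversary. Give mass $\lambda_0$ to each of the points $1,\dots,d$, where $d=\lfloor\lambda_0^{-\gamma}\rfloor$. Put the remaining mass at $0$, with $f_\rho(0)=0$. On the $d$ points let $f_\rho=\pm\theta$ with independent uniform signs, where $\theta=1/(4\sqrt{n\lambda_0})$. Assumption 2 holds, and so does Assumption 1, since $p/(p+\lambda)\le(p/\lambda)^\gamma$.

By Pinsker's inequality, flipping one sign changes the law of the data by at most $1/3$ in total variation. So any estimator has at least $d/3$ wrong signs on average, and at least $d/9$ with probability at least $1/4$. Its error is then at least $d\lambda_0\theta^2/9\gtrsim n^{-2r/(2r+\gamma)}$.

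**The other two terms.** Let $b\ge1$. Let $\rho_\pm$ put mass $p$ at the point $1$, with $f_\rho(1)=\pm\theta$, and the remaining mass at $0$, with $f_\rho(0)=0$. Both assumptions hold if $\theta\le p^{r-1/2}$.

Suppose that the two laws of one machine's data are within $b/(4m)$ in total variation. Under $\rho_+$, the adversary draws for each machine an optimally coupled data set with law $\rho_-^{\otimes s}$. If at most $b$ data sets differ, it corrupts those machines and runs them honestly on the substitutes. By Markov's inequality, this happens with probability at least $3/4$. Under $\rho_-$ the adversary does nothing. The two laws of the output are then within $1/4$ in total variation. In one of the two cases, the error is at least $p\theta^2$ with probability at least $3/8$.

We use two choices of parameters.

- Take $p=1$ and $\theta=b/(5m\sqrt s)$. By Pinsker's inequality, the distance is at most $\theta\sqrt{3s/2}\le b/(4m)$. Here $p\theta^2=b^2/(25mn)$.
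- Take $p=(b/4n)^{2/(2r+1)}$ and $\theta=p^{r-1/2}$. The distance is at most $sp\theta=b/(4m)$. Here $p\theta^2=(b/4n)^{4r/(2r+1)}$.

This proves (2). □

## G Appendix: Proof of Theorems 1, 2, 3

Since $\operatorname{Tr}L\le1$, Assumption 1 always holds with $\gamma=1$. The basic setting is Assumption 2 with $r=1/2$. For these values, (1) becomes $M\ge C\sqrt n\log(n/\delta)$. Theorems 1, 2 and 3 now follow from Theorems 4, 5 and 7 respectively, using $k\lesssim m$ for the first. □
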